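# The Communication Complexity of Federated Learning on Hadamard Manifolds With Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated algorithms on manifolds use local updates to save communication and correction terms to remove the effect of heterogeneous data. We determine how far these aims can be achieved for smooth, geodesically strongly convex losses on Hadamard manifolds with curvature in $[-1,0]$. Let $r$ be the radius of the domain, $\kappa=L/\mu$ the condition number, and $\zeta$ the size of the client gradients at the optimum. In every fixed dimension $m\ge3$, the optimal number of rounds is $\min\{r,\kappa,(\zeta/\mu)^{2/3}\}$, up to logarithmic factors. The lower bound covers all randomized protocols with polynomially long messages and unlimited local computation. Thus curvature gives heterogeneity a polynomial price that no correction removes, and for arbitrary data no protocol improves on gradient descent by more than logarithmic factors. The picture reverses when the curvature is bounded away from zero. One round of local training then lowers the round complexity from $\tilde\Omega(\kappa)$ to $\tilde O(\min\{m^2,\sqrt\kappa\})$, for arbitrary data.

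## 1 Introduction

Federated learning (FL) trains one model on data that stay with many clients, and its main cost is the number of communication rounds. To keep this number small, clients make several local updates between rounds, and correction terms counter the resulting drift. Zhang, Hu, So and Johansson [1] brought both devices to compact submanifolds. Their theorem caps the product of the step size and the number of local updates. With exact gradients it therefore gives the round complexity of centralized gradient descent, however many local updates are made. This leaves open whether local updates can save rounds on a manifold, and whether such savings survive heterogeneity.

We study these questions for the problem

$$\operatorname*{minimize}_{x\in X}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Here $X$ is a ball of radius $r$ in an $m$-dimensional Hadamard manifold $\mathcal M$ with curvature in $[-1,0]$. Client $i$ holds a loss $f_i$ that is $L$-smooth and geodesically $\mu$-strongly convex, and $\zeta^2$ bounds the mean squared norm of the client gradients at the optimum. Means of hyperbolic embeddings and of positive definite matrices are examples. In Euclidean space, this is the setting in which corrected local updates reduce the number of rounds from $\kappa$ to $\sqrt\kappa$ for arbitrary data [3].

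Curvature raises three difficulties. **(i)** Known lower bounds on manifolds count gradient queries, and a client can make all of those queries locally. **(ii)** A Euclidean correction adds a linear function to each loss, which preserves convexity. A curved manifold usually has no nonconstant affine function. **(iii)** The classical round lower bounds [4] confine the iterates to linear spans, which have no counterpart on a general manifold.

### 1.1 Contributions

**1)** We determine the round complexity of (1). For $m\ge 3$ it equals

$$\Lambda:=\min\{r,\ \kappa,\ (\zeta/\mu)^{2/3}\}\tag{2}$$

up to logarithms and a factor $m^2$. In Euclidean space of fixed dimension, logarithmically many rounds suffice. The whole of (2) is therefore caused by curvature.

**2)** Our lower bound restricts only the length of the messages. It holds with two clients on one explicit three-dimensional manifold. In particular, no protocol attains the Euclidean rate $\tilde O(\sqrt\kappa)$ on all Hadamard manifolds of bounded curvature.

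**3)** On the standard examples, local computation beats every deterministic method that exchanges one gradient per round, with no assumption on heterogeneity. Those methods need $\tilde\Omega(\kappa)$ rounds [9]. We obtain $\tilde O(\min\{m^2,\sqrt\kappa\})$ rounds in hyperbolic space, and $\tilde O(\kappa^{2/3})$ rounds for positive definite matrices of fixed size and unit determinant.

### 1.2 Related work

**FL in Euclidean space.** SCAFFOLD [2] corrects client drift, and ProxSkip [3] reaches $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. Arjevani and Shamir [4] show that this rate is optimal in high dimension for span-restricted methods, even with unlimited local computation. Accelerated gradient descent attains it without local updates. We borrow from [4] the idea of making two clients advance in turn.

**FL on manifolds.** Li and Ma [5] average in tangent spaces, while [1] and [6] use projections. Nguyen and Uribe [7] treat decentralized networks under curvature bounds. These works prove upper bounds for particular methods.

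**Curvature and complexity.** Hamilton and Moitra [8] hide a minimizer among the exponentially many directions of hyperbolic space, an idea that we also use. Criscitiello and Boumal [9] extend their lower bound to exact oracles. Both results concern a single function, which a client can minimize without communicating. Accelerated methods with curvature-dependent constants appear in [10, 11]. Our upper bound combines proximal steps [12, 13] with Rusciano's centerpoints [14], and our lower bound uses round elimination for pointer chasing [15, 16]. To our knowledge, the round complexity of (1) was not previously known.

## 2 Preliminaries

Notation is collected in Appendix A.1.

### 2.1 Optimization on manifolds

A Hadamard manifold is complete, simply connected, and has sectional curvature $\sec\le0$. Its logarithm $\log_x=\exp_x^{-1}$ is defined everywhere. A $C^1$ function $h$ is *$L$-smooth* if its gradient is $L$-Lipschitz under parallel transport. It is *$\mu$-strongly convex* if it is so along unit-speed geodesics. Together these give

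$$\tfrac\mu2 d(x,y)^2\le h(y)-h(x)-\langle\operatorname{grad}h(x),\log_xy\rangle\le\tfrac L2d(x,y)^2.\tag{3}$$

We use four standard facts, valid when $-1\le\sec\le0$ [17, 18].

- **(G1)** $\|\log_xy-\log_xz\|\le d(y,z)$.
- **(G2)** At distance $d$ from $z$, the Hessian of $\frac12d(\cdot,z)^2$ has eigenvalues in $[1,d\coth d]$. The radial eigenvalue is $1$. If $\sec\le-a^2$, the others are at least $ad\coth(ad)$.
- **(G3)** A ball of radius $\rho$ has volume between $V_m\rho^m$ and $V_me^{m\rho}$, where $V_m$ is the volume of the Euclidean unit ball.
- **(G4)** The projection $\Pi$ onto a closed convex set is nonexpansive. If $c=\Pi(x)$, then $\langle\log_cx,\log_cy\rangle\le0$ for all $y$ in the set.

### 2.2 Communication model

**Definition 2.1 (Protocol).** The manifold, the domain and all parameters are public. In each round, every client sends $B$ bits to the server, which may then broadcast anything. A client's message is an arbitrary function of its loss, of random bits, and of earlier broadcasts. After the last round the server outputs a point $\hat x$. It has *accuracy* $\varepsilon$ if $d(\hat x,x^\star)\le\varepsilon$, where $x^\star$ solves (1).

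In a *gradient-only method*, the server names one point per round, and the clients return their exact values and gradients there.

## 3 Proposed algorithm

Write $Z=\zeta/\mu$. A *centerpoint* of a set $S\subset X$ is a point $c\in X$ such that every halfspace $\{y:\langle v,\log_cy\rangle>0\}$ contains at most a fraction $m/(m+1)$ of the volume of $S$.

> **Algorithm 1**
> 1. Set $N=\max\{1,\lceil Z^{2/3}\rceil\}$, and let $x_0$ be the center of $X$.
> 2. For $k=0,\dots,N-1$:
>    - **Client $i$** sends a point of $X$ within $1/N$ of $\arg\min_{y\in X}\{f_i(y)+\frac{\mu k}2d(y,x_k)^2\}$.
>    - **Server** broadcasts the Fréchet mean $x_{k+1}$ of these points.
> 3. Set $S_0=X\cap\mathbb B(x_N,Z\sqrt{2/N}+2)$.
> 4. For $j=0,1,\dots$, up to the bound in Lemma A.2:
>    - **Server** broadcasts a centerpoint $c_j$ of $S_j$, and stops if $S_j$ has zero volume.
>    - **Client $i$** sends $\operatorname{grad}f_i(c_j)$, rounded.
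>    - **Server** forms the average $g_j$ and sets $S_{j+1}=\{y\in S_j:\langle g_j,\log_{c_j}y\rangle<0\}$.
> 5. Output the $c_j$ with the smallest $\|g_j\|$.

### 3.1 Algorithm description

The first stage is a Riemannian form of FedProx [12] with a growing proximal weight. Each local problem is smooth and strongly convex, so local gradient steps solve it to the required precision. The Fréchet mean is the minimizer of the sum of squared distances. The second stage is a cutting-plane method.

### 3.2 Algorithm intuition and innovations

**1) Local training travels far.** After $k$ rounds of the first stage, the distance to $x^\star$ is $O(1+Z/\sqrt k)$. This bound does not depend on $r$, $L$, or the curvature.

**2) Gradients ignore heterogeneity but travel slowly.** Volumes can grow exponentially with the radius, so the second stage needs about $\rho$ rounds to search a ball of radius $\rho$.

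Balancing $k$ against $Z/\sqrt k$ gives $Z^{2/3}$. Our main result is that nothing better is possible.

## 4 Analysis

**Assumption 4.1.** $\mathcal M$ is a Hadamard manifold of dimension $m\ge2$ with $-1\le\sec\le0$, and $X=\mathbb B(o,r)$ with $r\ge4$. Each $f_i$ is $L$-smooth and $\mu$-strongly convex on $X$. Moreover,

$$d(o,x^\star)\le\tfrac34r,\qquad\frac1n\sum_i\|\operatorname{grad}f_i(x^\star)\|^2\le\zeta^2.$$

For curvature in $[-K,0]$, multiply the lengths $r$, $Z$ and $\varepsilon$ by $\sqrt K$. Throughout, $0<\varepsilon\le1$.

**Theorem 4.2 (Upper bound).** *Under Assumption 4.1, a deterministic protocol reaches accuracy $\varepsilon$ in*

$$O\Big(\min\Big\{m^2\Big(\min\{r,Z^{2/3}\}+\log\frac{2\kappa}\varepsilon\Big),\ \kappa\log\frac{\kappa r}\varepsilon\Big\}\Big)\tag{4}$$

*rounds. Each message is one point or one tangent vector, and has $O(m(r+\log(mn\kappa(1+Z)/\varepsilon)))$ bits.*

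**Theorem 4.3 (Lower bound).** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Let $r\ge C$ and $B\ge1$. There are a three-dimensional manifold, a ball $X$ of radius $r$, and a finite family of two-client instances that satisfy Assumption 4.1 with*

$$\mu=c/r,\qquad L=C,\qquad\sup_X\|\operatorname{grad}f_i\|\le C\sqrt r.$$

*Any protocol with $B$-bit messages that has accuracy $r/100$ with probability at least $1/2$ on each instance uses at least $cr/\log(rB)-2$ rounds.*

*(b) One three-dimensional manifold serves for all $r\ge C$ and $B\le\exp(c\log^2r)$. On it, (a) holds with a ball of radius at most $r$, accuracy $1$, and the bound $cr/\log^2r$.*

In these instances $\kappa=O(r)$ and $Z^{2/3}=O(r)$, so all three terms of (2) are matched at once.

**Corollary 4.4 (Round complexity).** *Let $m\ge3$, let $n$ be even, and let $B$ be at least the message length in Theorem 4.2. Consider all manifolds and instances satisfying Assumption 4.1 whose radius, condition number and ratio $\zeta/\mu$ are at most $r$, $\kappa$ and $Z$. The optimal worst-case number of rounds $R^\star$ for accuracy $\varepsilon$ with probability $1/2$ satisfies*

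$$\frac{c\Lambda}{\log(nB(2+\Lambda))}-C\ \le\ R^\star\ \le\ Cm^2(1+\Lambda)\log\frac{\kappa r}\varepsilon.$$

The hard manifold has a nearly flat direction. Without such directions, heterogeneity is much cheaper.

**Theorem 4.5 (Negative curvature).** *Let Assumption 4.1 hold with no bound on $\zeta$, and let $\sec\le-a^2<0$. Accuracy $\varepsilon$ can be reached in*

$$O_a\Big(\min\Big\{m^2\log\frac{n\kappa r}\varepsilon,\ \sqrt\kappa\Big(\log^4(n\kappa r)+\log\frac1\varepsilon\Big)\Big\}\Big)\tag{5}$$

*rounds. Each client sends an approximate minimizer of its loss in the first round, and one gradient in each later round. The second bound uses unrounded gradients.*

**Corollary 4.6.** *Let Assumption 4.1 hold with no bound on $\zeta$, and let $\mathcal M$ be homogeneous with negative Ricci curvature. Then $O_{\mathcal M}(\kappa^{2/3}+\log(1/\varepsilon))$ rounds suffice.*

**Theoretical contributions.** At large scales, hyperbolic space resembles a tree. A convex function on a tree decreases along at most one branch, so each client can announce its whole route in advance. This is the reason for Theorem 4.5.

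Theorem 4.3 defeats this strategy with a third coordinate, along which the two clients pull strongly in opposite directions. The pulls cancel in $f$. The metric is warped so that they transfer convexity from one client to the other, in alternating layers. The client with surplus convexity can descend along all branches, while the other selects one. Both losses remain convex, yet locating their joint minimizer requires following a chain of pointers that the clients own in turn.

## 5 Examples

**Hyperbolic space and positive definite matrices.** Fix a Hadamard manifold with $-1\le\sec\le-a^2$, or the positive definite matrices of a given size and unit determinant. Criscitiello and Boumal [9] prove that on a ball of radius $\Theta(\kappa)$, every deterministic first-order method needs $\Omega(\kappa/\log\kappa)$ queries to come within a fixed fraction of the radius from the minimizer. Giving their function to all clients makes this a lower bound for gradient-only methods. The matrix manifold is homogeneous with negative Ricci curvature. The table lists worst-case rounds in fixed dimension, with logarithms omitted.

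| Manifold | Gradient-only, deterministic | With local computation |
|---|---|---|
| Euclidean space | $1$ | $1$ |
| $-1\le\sec\le-a^2$ | $\kappa$ | $1$ |
| Positive definite, unit determinant | $\kappa$ | at most $\kappa^{2/3}$ |
| Worst case over $-1\le\sec\le0$, $m\ge3$ | $\kappa$ | $\min\{\kappa,(\zeta/\mu)^{2/3}\}$ |

**Splitting methods.** For $G$-Lipschitz convex losses in Euclidean space, primal-dual splitting reaches an objective gap $\Delta$ in $O(Gr/\Delta)$ rounds [19]. In Theorem 4.3(a), $G=O(\sqrt r)$, and a gap $\Delta=c'r$ with a small constant $c'$ implies accuracy $r/100$. A guarantee valid on all Hadamard manifolds is therefore no better than $\tilde\Omega((Gr/\Delta)^2)$.

**Compact submanifolds.** Extend the metric of Theorem 4.3 from $\mathbb B(o,3r)$ to the three-sphere and apply Nash's isometric embedding theorem. Then $X$ becomes a geodesically convex region of a compact smooth submanifold of Euclidean space. The lower bound thus applies to locating a minimizer inside a known convex basin on a manifold of the kind studied in [1].

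## 6 Conclusions and limitations

On curved manifolds, local computation can save rounds that no deterministic gradient-only method can save. The size of the saving is set by heterogeneity, through the exponent $2/3$, and no drift correction changes this.

**Limitations.** The results concern geodesically convex losses and nonpositive curvature. They do not improve the rate of [1] for general nonconvex losses or for the Stiefel manifold. Corollary 4.4 leaves a factor $m^2$, although the bound $\tilde\Theta(\kappa)$ for unrestricted $r$ and $\zeta$ is dimension-free. We do not compute centerpoints efficiently. The optimal exponent for positive definite matrices remains open.

## References

1. J. Zhang, J. Hu, A. M.-C. So, M. Johansson. Nonconvex federated learning on compact smooth submanifolds with heterogeneous data. arXiv:2406.08465, 2024.
2. S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
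3. K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
4. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
5. J. Li, S. Ma. Federated learning on Riemannian manifolds. arXiv:2206.05668, 2022.
6. T. Pautrel, F. Bouchard, G. Ginolhac, A. Mian, A. Bellet. Projection-based federated learning on compact submanifolds with geometry-independent differential privacy. arXiv:2610.33712, 2026.
7. D. T. Nguyen, C. A. Uribe. Intrinsic decentralized stochastic Riemannian optimization on manifolds with bounded sectional curvature. arXiv:2603.17096, 2026.
8. L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. NeurIPS, 2021.
9. C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. COLT, 2022.
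10. J. Kim, I. Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. ICML, 2022.
11. D. Martínez-Rubio, S. Pokutta. Accelerated Riemannian optimization: Handling constraints with a prox to bound geometric penalties. COLT, 2023.
12. T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.
13. M. Bačák. Computing medians and means in Hadamard spaces. SIAM J. Optim., 2014.
14. A. Rusciano. A Riemannian corollary of Helly's theorem. arXiv:1804.10738.
15. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. J. Comput. Syst. Sci., 1998.
16. H. Klauck, A. Nayak, A. Ta-Shma, D. Zuckerman. Interaction in quantum communication and the complexity of set disjointness. STOC, 2001.
17. M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature.* Springer, 1999.
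18. P. Petersen. *Riemannian Geometry.* Third edition, Springer, 2016.
19. G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program., 2020.
20. R. Bishop, B. O'Neill. Manifolds of negative curvature. Trans. Amer. Math. Soc., 1969.

## A Appendix

### A.1 Notations

$\mathbb B(x,\rho)$ is a closed ball and $[p,q]$ is a geodesic segment. For a bilinear form $H$, we write $H[v]=H(v,v)$. When used as constants, $c$ and $C$ are positive, absolute, and may change from line to line. Other symbols introduced in a proof are local to it. We put $g_i^\star=\operatorname{grad}f_i(x^\star)$. Assumption 4.1 gives $\mathbb B(x^\star,1)\subset X$, and hence $\sum_ig_i^\star=0$.

### A.2 Preliminary lemmas

The first two lemmas are versions of results in [14].

**Lemma A.1.** *Every $S\subset X$ of positive volume has a centerpoint.*

*Proof.* Let $U_c$ be the set of $v\in T_c\mathcal M$ whose halfspace contains more than $m/(m+1)$ of $S$. Suppose that $U_c\ne\emptyset$ for all $c\in X$. By Fatou's lemma, the condition $v\in U_c$ is open in $(c,v)$. A partition of unity therefore gives a continuous field $V$ on $X$ with $V(c)\in\operatorname{conv}U_c$.

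By Carathéodory's theorem, $V(c)$ is a convex combination of $m+1$ vectors of $U_c$. Their halfspaces share a point $y\in S$, so $\langle V(c),\log_cy\rangle>0$. But $c\mapsto\Pi_X(\exp_cV(c))$ has a fixed point by Brouwer's theorem, and there (G4) gives the opposite inequality. ∎

**Lemma A.2.** *If $\mathbb B(x^\star,1)\subset S_0\subset X$, then lines 4–5 of Algorithm 1 reach accuracy $\varepsilon$ in $O(m\log(\operatorname{vol}S_0/V_m)+m^2\log(2\kappa/\varepsilon))$ rounds. Gradient errors up to $\delta=\mu\varepsilon^2/(32\kappa^2r)$ are allowed.*

*Proof.* Put $\varepsilon_1=\varepsilon/(2\kappa)$ and $Y=\mathbb B(x^\star,\varepsilon_1/(2\sqrt\kappa))$. If $d(c_j,x^\star)>\varepsilon_1$ and $y\in Y$, then (3) gives

$$\langle g_j,\log_{c_j}y\rangle\le f(y)-f(c_j)+2r\delta\le\mu\varepsilon_1^2\big(\tfrac18-\tfrac12+\tfrac14\big)<0.$$

So $Y$ survives the cut, while the volume shrinks by a factor $m/(m+1)$. By (G3), some query within the stated number of rounds is within $\varepsilon_1$ of $x^\star$. The output then has gradient norm at most $L\varepsilon_1+2\delta\le\mu\varepsilon$, so it has accuracy $\varepsilon$. ∎

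Next consider a $D$-ary tree of depth $T$, whose leaves are the strings in $\{0,\dots,D-1\}^T$. Every internal node has an independent uniform pointer to a child. Client $+$ knows the pointers that select the odd-numbered digits, and client $-$ knows the others. The *true leaf* is reached by following the pointers from the root. The next lemma is the usual round elimination argument [15, 16].

**Lemma A.3.** *If $R+1<T$, an $R$-round protocol outputs the true leaf with probability at most $1/D+(R+1)\sqrt{B/D}$.*

*Proof.* Make the server's coins public. The protocol can be simulated by $R+1$ alternating messages of $2B$ bits, starting with client $-$. Message $j$ carries the speaker's messages of rounds $j-1$ and $j$. The output depends only on the transcript and the public coins.

We prove the bound $1/D+j\sqrt{B/D}$ for $j<T$ alternating messages, whenever the first speaker does not own the root. For $j=0$, the output is independent of the root pointer.

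For $j\ge1$, fix the public coins. Let $Y_0,\dots,Y_{D-1}$ be the first speaker's inputs in the subtrees, $W$ the first message, and $A$ the root pointer. The $Y_a$ are independent, so $\sum_aI(W;Y_a)\le2B$. Also, $A$ is independent of $(W,Y)$. By Pinsker's inequality, the law of $(A,W,Y_A)$ is within total variation $\sqrt{B/D}$ of the product of its marginals.

Given an instance of depth $T-1$, the clients draw $(A,W)$ publicly and place the instance in subtree $A$. Each privately samples its remaining inputs and coins from the conditional law, arbitrarily if that law is undefined. They then send the other $j-1$ messages. The success probability drops by at most $\sqrt{B/D}$, and the new first speaker does not own the new root. ∎

**Lemma A.4.** *Let $h$ be $L$-smooth on $\mathbb B(x,1)$. If $-1\le\sec\le-a^2$, then $\|\operatorname{grad}h(x)\|\le200L/a^2$. If $\mathcal M$ is homogeneous with negative Ricci curvature, then $\|\operatorname{grad}h(x)\|\le C_{\mathcal M}L$.*

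*Proof.* Write $\operatorname{grad}h(x)=Gv$ with $\|v\|=1$, and take a unit vector $w\perp v$. Put $z=\exp_x(w/2)$, $p_t=\exp_x(tv)$ and $\psi(t)=\frac12d(p_t,z)^2$. Then $\psi'(0)=0$ and $\psi''\ge1$.

By smoothness, the differences $h(z)-h(x)$, $h(p_{1/8})-h(x)$ and $h(z)-h(p_{1/8})$ equal $0$, $G/8$ and $-G\psi'(1/8)$, with total error at most $L$. Hence

$$G\,e(v,w)\le L,\qquad e(v,w):=\int_0^{1/8}(\psi''(t)-1)\,dt.$$

On this interval, $d=d(p_t,z)\in[\frac12,\frac58]$ and $\psi''\le2$, so $0\le\psi'/d\le\frac12$. In the first case (G2) gives $\psi''-1\ge\frac34(ad\coth(ad)-1)\ge3a^2/64$. Thus $e\ge a^2/200$.

In the second case, each $v$ has a $w$ with $\sec(v,w)<0$. The curvature term in the second variation formula is then strictly positive, so $\psi''(0)>1$ and $e(v,w)>0$. Compactness of the unit sphere and homogeneity bound $\max_we(v,w)$ away from zero. ∎

Acceleration on bounded regions is known [10, 11]. We prove the form we need.

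**Lemma A.5.** *Let $c_0=1/20$. Let $h$ be $L'$-smooth and $\nu$-strongly convex on $\mathbb B(x_0,\frac12)$, with $\|\operatorname{grad}h(x_0)\|\le c_0\nu$. For $0<\delta\le1$, a point of this ball with $\|\operatorname{grad}h\|\le\delta\nu$ can be found with $O(\sqrt{L'/\nu}\,\log(2L'/(\nu\delta)))$ gradients.*

*Proof.* The minimizer $x_h$ is within $c_0$ of $x_0$. Normalize $L'=1$ and $h(x_h)=0$. Put $\eta=\frac14$, $\beta=\sqrt{\eta\nu}$ and $x_{-1}=x_0$, and iterate

$$y_k=\exp_{x_k}\!\big(-(1-\beta)\log_{x_k}x_{k-1}\big),\qquad g_k=\operatorname{grad}h(y_k),\qquad x_{k+1}=\exp_{y_k}(-\eta g_k).$$

Define

$$b_k=d(x_k,x_{k-1}),\quad A_k=\tfrac12d(x_k,x_h)^2,\quad E_k=\eta h(x_k)+\tfrac12b_k^2,\quad W_k=A_k-(1-\beta)A_{k-1}.$$

Assume inductively that $E_j\le\frac75E_0$ for $j\le k$. Since $E_0\le\eta\nu c_0^2/2$, the points $x_{k-1},x_k,y_k,x_{k+1}$ lie in $\mathbb B(x_h,3c_0)$. There the upper bound in (G2) is below $\frac32$.

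Smoothness gives $h(x_{k+1})\le h(y_k)-\frac78\eta\|g_k\|^2$. For $z\in\{x_k,x_h\}$, convexity and (G2) then give

$$\tfrac12d(x_{k+1},z)^2\le\tfrac12d(y_k,z)^2+\eta\big(h(z)-h(x_{k+1})\big)-\tfrac18\eta^2\|g_k\|^2.$$

Along the geodesic through $x_{k-1},x_k,y_k$, (G2) gives $\frac12d(y_k,x_h)^2\le A_k+(1-\beta)(A_k-A_{k-1})+\frac32b_k^2$. The two choices of $z$ therefore yield

$$E_{k+1}\le E_k-\tfrac\beta2b_k^2-\tfrac18\eta^2\|g_k\|^2,\qquad W_{k+1}\le W_k+\tfrac32b_k^2-\eta h(x_{k+1}).$$

Let $\Phi_k=E_k+\frac\beta{12}W_k$. Since $\frac12b_{k+1}^2\le b_k^2+\eta^2\|g_k\|^2$, we get $\Phi_{k+1}\le\Phi_k-\frac\beta{12}E_{k+1}$. Also $\beta|W_k|\le2\beta^2A_k+b_k^2\le2E_k$, so $\frac56E_k\le\Phi_k\le\frac76E_k$. This closes the induction and shows that $E_k\le\frac75(1+\beta/14)^{-k}E_0$. Finally, $\|\operatorname{grad}h(x_k)\|^2\le2A_k\le2E_k/\beta^2$. ∎

### A.3 Proof of Theorem 4.2 and Corollary 4.6

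Let $y_i$ be the exact local solution in round $k\ge1$, and put $\lambda=1/(\mu k)$. The local objective is $(\mu+1/\lambda)$-strongly convex. Compare its values at $y_i$ and $x^\star$, and apply (3) to $f_i$ at $x^\star$. This gives

$$\begin{aligned}(1+2\lambda\mu)\,d(y_i,x^\star)^2&\le d(x_k,x^\star)^2-d(x_k,y_i)^2-2\lambda\langle g_i^\star,\log_{x^\star}y_i\rangle\\&\le d(x_k,x^\star)^2-2\lambda\langle g_i^\star,\log_{x^\star}x_k\rangle+\lambda^2\|g_i^\star\|^2,\end{aligned}\tag{6}$$

where the second line uses (G1). The inner products cancel when we average over $i$.

The Fréchet mean $\bar y$ of points $\tilde y_i$ satisfies $\sum_i\log_{\bar y}\tilde y_i=0$. By (G1), $d(\bar y,z)^2\le\frac1n\sum_id(\tilde y_i,z)^2$ for every $z$. Thus $d_k=d(x_k,x^\star)$ obeys

$$d_{k+1}\le\Big(\frac k{k+2}\Big(d_k^2+\frac{Z^2}{k^2}\Big)\Big)^{1/2}+\frac1N.$$

In round $0$ we have $d(y_i,x^\star)\le\|g_i^\star\|/\mu$, so $d_1\le Z+1/N$. The square root above is increasing and $1$-Lipschitz in $d_k$, and it maps $Z\sqrt{2/k}$ to at most $Z\sqrt{2/(k+1)}$. Hence $d_N\le Z\sqrt{2/N}+1$.

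Lemma A.2 and (G3) now give the bound in (4) with $Z^{2/3}$. If $r<Z^{2/3}$, skip the first stage and take $S_0=X$.

For the remaining bound, let the server receive a vector $g$ within $\delta$ of $\operatorname{grad}f(x)$, with $\delta$ as in Lemma A.2. It moves to a minimizer $x^+$ of $\langle g,\log_xy\rangle+\frac L2d(x,y)^2$ over $y\in X$. Comparing with $y=\exp_x(\kappa^{-1}\log_xx^\star)$ and using (3) gives

$$f(x^+)-f(x^\star)\le(1-1/\kappa)\big(f(x)-f(x^\star)\big)+4r\delta.$$

Starting from $o$, the gap falls below $\mu\varepsilon^2/2$ in $O(\kappa\log(\kappa r/\varepsilon))$ rounds.

By (G3), $X$ has a $1/(2N)$-net with at most $(4Ne^{r+1})^m$ points. All gradients have norm at most $\sqrt n\,\zeta+2Lr$. These two facts give the message length.

For Corollary 4.6, Lemma A.4 at $x^\star$ allows us to take $Z=C_{\mathcal M}\kappa$ in (4). ∎

### A.4 Proof of Theorem 4.3 and Corollary 4.4

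We construct manifolds with $-2\le\sec\le0$. Doubling the metric restores $\sec\ge-1$ and changes the parameters only by constant factors. For large $r$, set

$$D=100\lceil r\rceil^2B,\qquad\tau=1/D,\qquad\ell=9\log D,\qquad T=\lfloor0.4r/\ell\rfloor.$$

**Step 1: nearly convex functions on the hyperbolic plane.** Use the metric $ds^2+e^{2s}d\phi^2$ and put $t=e^{-s}$. Subscripts $1,2$ denote components in the orthonormal frame $(\partial_s,t\partial_\phi)$, so $u_1=u_s$ and $u_2=tu_\phi$. The Hessian $H$ of a function $u$ has entries

$$H_{11}=u_{ss},\qquad H_{12}=\partial_su_2,\qquad H_{22}=t^2u_{\phi\phi}+u_1.$$

Let $\mathcal L\subset\mathbb R$ be finite and nonempty. A *gap* is a component $I$ of $\mathbb R\setminus\mathcal L$. If $I$ has center $p$ and half-length $h_I$, put

$$q_I=\frac{h_I^2-(\phi-p)^2-t^2}{2h_It}.$$

For $I=(p,\infty)$ put $q_I=(\phi-p)/t$, and for $I=(-\infty,p)$ put $q_I=(p-\phi)/t$. In these two cases $h_I=\infty$.

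The function $q=q_I$ is the hyperbolic sine of the signed distance to the geodesic spanning $I$. The half-planes $\{q_I>0\}$ are disjoint. Direct differentiation gives

$$\operatorname{Hess}q=q\,\mathrm{Id},\qquad\|\nabla q\|^2=1+q^2,\qquad q_1=q+t/h_I,$$

and $|q_2|\le1$ where $q\ge0$. Define the nonnegative $C^{1,1}$ function

$$u=\sum_I\tfrac12\log\big(1+(q_I+\tau)_+^2\big).$$

Call $I$ *active* at a point if $q_I>-\tau$ there.

**Lemma A.6.** *The following hold, with the Hessian bounds valid almost everywhere.*

*(a) $\|\nabla u\|\le2$, $\|H\|\le3$, and $H[v]\ge(u_2^2-C\tau)\|v\|^2$.*

*(b) If some active gap has $t\le\tau h_I$, then $H[v]\ge\frac12v_2^2-C\tau\|v\|^2$.*

*(c) $u\le\tau^2$ when $\phi\in\mathcal L$, and always $\operatorname{dist}(\phi,\mathcal L)\le3te^u$.*

*Proof.* For small $\tau$, the half-plane of an active gap covers more than a third of the unit disc about the point. So at most two gaps are active, and at most one of them has $q>0$.

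Up to errors $O(\tau)$, uniformly in $q$, an active term has the gradient and Hessian of $\frac12\log(1+q^2)$. With $\mathbf n=\nabla q/\|\nabla q\|$, these are

$$\frac{q\,\nabla q}{1+q^2}\qquad\text{and}\qquad H^0[v]=\frac{\langle\mathbf n,v\rangle^2+q^2\langle\mathbf n^\perp,v\rangle^2}{1+q^2}.$$

Both eigenvalues of $H^0$ lie between $q^2/(1+q^2)^2$ and $1$. An active term with $q\le0$ has gradient $O(\tau)$. Together with $|q_2|\le1$ for $q\ge0$, this proves (a).

In (b) we have $|q_1|\le|q|+\tau$ and $|q_2|\le1+\tau$. Therefore

$$|v_2|\le\frac{|q_2||\langle\mathbf n,v\rangle|+|q_1||\langle\mathbf n^\perp,v\rangle|}{\sqrt{1+q^2}}\le\sqrt{2H^0[v]}+C\tau\|v\|.$$

Squaring proves (b).

If $\phi\in\mathcal L$, then every $q_I\le0$, which gives the first part of (c). Now let $b=\operatorname{dist}(\phi,\mathcal L)$. We may assume $b>2t$. The gap containing $\phi$ has $h_I\ge b$, so $q_I\ge\frac b{2t}-\frac t{2b}\ge\frac b{3t}$. Since $u\ge\log q_I$, the second part follows. ∎

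**Step 2: encoding the pointers.** Put $\delta_k=e^{-k\ell}$. Place the leaf $(a_1,\dots,a_T)$ at the point $\sum_ka_k\delta_k\in[0,1]$. Leaves that first differ in digit $k$ are at least $\delta_k/2$ apart.

Let $\mathcal L_\pm$ be the set of leaves whose paths obey every pointer of client $\pm$ that they meet. Then $\mathcal L_+\cap\mathcal L_-=\{\phi^\star\}$, the true leaf. Let $u_\pm$ be the function of Step 1 for $\mathcal L_\pm$, and put $\sigma(s)=\cos(\pi s/\ell)$. We claim that $u=u_\pm$ satisfies

$$H[v]\ge\tfrac12u_2^2v_1^2+\tfrac14\mathbf 1\{\pm\sigma<\tfrac12\}\,v_2^2-C\tau\|v\|^2.\tag{7}$$

By Lemma A.6, it suffices to check the hypothesis of part (b) where $\pm\sigma<\frac12$. At such a point there is an integer $k$, even for client $+$ and odd for client $-$, with

$$D^3\delta_{k+2}<t<D^{-3}\delta_k.$$

Group the leaves in $\mathcal L_\pm$ by their first $k$ digits. There is one group if $k\le0$, and the groups are singletons if $k\ge T$. If $1\le k+1\le T$, this client selects digit $k+1$, so that digit is constant within a group. In all cases a group has diameter at most $D\delta_{k+2}\le\tau t/4$.

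The gaps between groups and the two unbounded gaps have $h_I\ge\delta_k/4$, and hence $t\le\tau h_I$. Every $\phi$ is within some distance $b\le\tau t/4$ of such a gap. For that gap,

$$q_I\ge-\frac bt-\frac{b^2+t^2}{2h_It}>-\tau.$$

So it is active, and (7) follows.

**Step 3: the manifold.** Let $0<\alpha\le1/100$ and $0<\theta\le1$. On $\mathbb R^3$ take the metric

$$ds^2+dy^2+J^2d\phi^2,\qquad J=e^sP,\qquad P=\frac{1+\cosh z}2+\alpha\sigma(s)\sin z,\qquad z=\theta y.\tag{8}$$

Note that $P\ge0.99$ and $|\sigma'|,|\sigma''|\le1$. In the variables $(s,z)$, the matrix $e^{-s}\nabla^2J$ is within $6\alpha$, in norm, of

$$\frac12\begin{pmatrix}1+\cosh z&\sinh z\\\sinh z&\cosh z\end{pmatrix}.$$

The eigenvalues of this matrix lie in $[\frac14,\frac12+\cosh z]$. Hence $0\preceq\nabla^2J\preceq2J\,\mathrm{Id}$ in the variables $(s,y)$.

The warped product (8) is complete. Its sectional curvatures have the form $-\sin^2\!\vartheta\cdot\nabla^2J[e]/J$, where $e$ is a unit vector in the $(s,y)$-plane [20]. So (8) defines a Hadamard manifold with $-2\le\sec\le0$.

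Put $\omega=\min\{|z|,1\}$ and $\beta=P_z/P-\alpha\sigma$. Then

$$P\beta=\tfrac12\sinh z+\alpha\sigma(\cos z-P),\qquad|\cos z-P|\le2|\sinh z|.$$

It follows that $\beta$ has the sign of $z$. Uniformly in $\alpha$, we also have

$$c\omega\le|\beta|\le C\omega,\qquad|P_s|\le\alpha\omega,\qquad|1-P^{-2}|\le C\omega.\tag{9}$$

**Step 4: the losses.** Let $\gamma\le1/20$ be a small constant, set $\alpha=\gamma/8$, and define

$$F_\pm=\pm\frac y\theta+\gamma\Big(u_\pm-\frac s{100}\Big).$$

Write $e_\phi=J^{-1}\partial_\phi$. For any function $F$ and $a,b\in\{s,y\}$, the Hessian in the metric (8) is given by

$$\operatorname{Hess}F(\partial_a,\partial_b)=F_{ab},\quad\operatorname{Hess}F(\partial_a,e_\phi)=\partial_a\frac{F_\phi}J,\quad\operatorname{Hess}F[e_\phi]=\frac{F_{\phi\phi}}{J^2}+\frac{J_sF_s+J_yF_y}J.$$

Let $v=v_1\partial_s+v_2e_\phi+v_3\partial_y$. Then

$$\operatorname{Hess}(y/\theta)[v]=(\alpha\sigma+\beta)v_2^2,\qquad\operatorname{Hess}s[v]=(1+P_s/P)v_2^2\le2v_2^2.$$

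For $u=u_\pm$, with $H,u_1,u_2$ as in Step 1,

$$\operatorname{Hess}u[v]=H\Big[\Big(v_1,\frac{v_2}P\Big)\Big]-\frac{2u_2v_2}{P^2}\big(P_sv_1+\theta P_zv_3\big)+u_1\Big(1+\frac{P_s}P-\frac1{P^2}\Big)v_2^2.$$

In particular, $\|\operatorname{Hess}F_\pm\|\le C$. By Young's inequality, the middle term is at most

$$\tfrac12u_2^2v_1^2+\big(C\omega+\tfrac1{100}\big)v_2^2+C\theta^2v_3^2$$

in absolute value. Combining this with (7) and (9) gives

$$\operatorname{Hess}F_\pm[v]\ge\Big(\pm\frac{\gamma\sigma}8+\frac\gamma4\mathbf 1\{\pm\sigma<\tfrac12\}-\frac{3\gamma}{100}\pm\beta-C_1\gamma\omega\Big)v_2^2-C(\tau+\theta^2)\|v\|^2,\tag{10}$$

where $C_1$ does not depend on $\gamma$.

The first three terms in the bracket sum to at least $\gamma/40$, whether or not $\pm\sigma<\frac12$. Using (9), fix $\gamma$ so small that $C_1\gamma\omega\le|\beta|$. The bracket is then nonnegative when $\pm z\ge0$. It is also nonnegative when $|z|\le z_0$, for a small absolute constant $z_0$. Thus

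$$\operatorname{Hess}F_\pm\succeq-C_2(\tau+\theta^2)\,\mathrm{Id}\quad\text{on }\{\pm z\ge-z_0\}.\tag{11}$$

Set $\mu_0=\gamma/(50r)$ and $\theta^2=c_1/r$. Choose the absolute constant $c_1\le\min\{1,z_0/3\}$ so that $C_2(\tau+\theta^2)\le\mu_0/2$ for large $r$. Let $\chi$ be the convex $C^{1,1}$ function that is constant on $(-\infty,-2r]$, has $\chi''=1/r$ on $(-2r,-r)$, and is the identity on $[-r,\infty)$. With $o=(0,0,0)$ and $X=\mathbb B(o,r)$, the losses are

$$f_\pm=\chi(F_\pm)+\frac{\mu_0}2d(o,\cdot)^2.$$

Each loss depends only on the pointers of its own client.

The functions $u_\pm$ are $3$-Lipschitz in the metric (8), and $u_\pm(o)\le1$. Hence $\gamma|u_\pm-s/100|\le r$ on $X$. Wherever $\chi'(F_\pm)>0$ on $X$, this gives $\pm y/\theta\ge-3r$, so $\pm z\ge-z_0$ and (11) applies. We also have $\chi''\|\operatorname{grad}F_\pm\|^2\le C/(r\theta^2)\le C$. Together with Hessian comparison for the squared distance, we obtain

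$$\frac{\mu_0}2\,\mathrm{Id}\preceq\operatorname{Hess}f_\pm\preceq C\,\mathrm{Id},\qquad\|\operatorname{grad}f_\pm\|\le C\sqrt r$$

almost everywhere on $X$. Since $f_\pm$ is $C^{1,1}$, Fubini's theorem and continuity give strong convexity and smoothness along every geodesic in $X$.

**Step 5: the minimizer reveals the true leaf.** Write $d=d(o,\cdot)\ge|s|$. Since $\chi(F)\ge F$, the terms $\pm y/\theta$ cancel in the lower bound

$$f\ge\frac\gamma2(u_++u_-)+\frac{\mu_0}2\Big[\Big(s-\frac r2\Big)^2+(d^2-s^2)-\frac{r^2}4\Big].\tag{12}$$

At the point $(s,y,\phi)=(r/2,0,\phi^\star)$ we have $u_\pm\le\tau^2$, $\chi(F_\pm)=F_\pm$ and $d\le r/2+1$. So $f\le-\mu_0r^2/8+C$ there. By (12), the minimizer satisfies

$$u_\pm(x^\star)\le C,\qquad|s(x^\star)-r/2|\le C\sqrt r,\qquad d(o,x^\star)\le0.6r.$$

Assumption 4.1 therefore holds.

Suppose that $d(\hat x,x^\star)\le r/100$. Then $s(\hat x)\ge0.48r$ and $u_\pm(\hat x)\le0.04r$. By Lemma A.6(c), $\phi(\hat x)$ is within $3e^{-0.44r}$ of both $\mathcal L_+$ and $\mathcal L_-$. Distinct leaves are at least $\frac12e^{-0.4r}$ apart, so the leaf nearest to $\phi(\hat x)$ is $\phi^\star$.

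If $R+1<T$, Lemma A.3 bounds the probability of this event by $1/D+1/10<1/2$. Hence $R\ge T-1$, which proves part (a).

**Step 6: a single manifold.** Let $J_j$ be the function in (8) for $r=4^j$ and $B=2^{j^2}$, with parameters $\ell_j$ and $\theta_j\le2^{-j}$. Let $Q_j$ rotate the $(s,y)$-plane by the angle $1/j$. For a large constant $j_0$, put

$$J_\infty=\sum_{j\ge j_0}2^{-j}J_j\circ Q_j.$$

The derivatives of $J_j$ of order $k$ are bounded by $C_ke^{s+\theta_j|y|}$. So the sum converges smoothly, and $0\preceq\nabla^2J_\infty\preceq2J_\infty\mathrm{Id}$. It therefore defines a Hadamard manifold with $\sec\ge-2$.

Fix $j$, and let $i\ne j$. The angle $\vartheta=|1/i-1/j|$ is at least $1/(i(i+1))$ and at least $1/(j(j+1))$. Hence $\theta_i\le\vartheta/6$, and

$$\cos\vartheta+\theta_i\sin\vartheta\le1-\vartheta^2/6\le1-\varepsilon_j,$$

where $\varepsilon_j>0$ depends only on $j$.

Rotate the coordinates by $Q_j$, translate $s$ by a multiple $S$ of $2\ell_j$, and rescale $\phi$ by $2^{-j}e^S$. The $j$th term of $J_\infty$ becomes exactly $J_j$. On compact sets, the other terms and their derivatives sum to $O(e^{-\varepsilon_jS})$. As $S\to\infty$, the metric thus converges smoothly to the $j$th metric.

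For large $S$, use the same losses on the ball of radius $4^j-1$ in the new metric. This ball lies inside the old domain and contains the same minimizers, within three quarters of its radius. All the bounds above persist up to a factor $2$. Choosing $4^j$ comparable to $r$ proves part (b). ∎

*Proof of Corollary 4.4.* The upper bound is Theorem 4.2. For the lower bound, apply Theorem 4.3(a) with radius a small constant multiple of $\Lambda$ and message length $nB/2$. Give each loss to half of the clients. For $m>3$, take the product with $\mathbb R^{m-3}$ and add $\frac\mu2\|\cdot\|^2$ in the new coordinates. ∎

### A.5 Proof of Theorem 4.5

Write $(p|q)_x=\frac12(d(x,p)+d(x,q)-d(p,q))$. Angle comparison and the hyperbolic half-angle formula give

$$\sin\tfrac12\angle_x(p,q)\le e^{-a(p|q)_x}.\tag{13}$$

In particular, $(p|q)_x\le1/(2a)$ if this angle is at least $\pi/2$. Let $x'$ be the projection of $x$ onto $[p,q]$. By (G4),

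$$d(x,[p,q])=(p|q)_x+(x|p)_{x'}+(x|q)_{x'}\le(p|q)_x+1/a.\tag{14}$$

**Localization.** Let $p_i$ minimize $f_i$ on $X$, and put $w=a^{-1}\log(1000\kappa/a^2)$. We claim that $(o|p_i)_{x^\star}\le w$ for some $i$.

Suppose not. Then $o$ and all the $p_i$ are at distance more than $w\ge1$ from $x^\star$. Let $v$ and $v_i$ be the unit vectors at $x^\star$ pointing to $o$ and $p_i$. By (3), $\langle g_i^\star,v_i\rangle\le-\mu/2$. Lemma A.4 and (13) give

$$\langle g_i^\star,v\rangle\le-\mu/2+400La^{-2}e^{-aw}<0$$

for all $i$. This contradicts $\sum_ig_i^\star=0$.

In the first round, client $i$ sends a point $\tilde p_i\in X$ within distance $1$ of $p_i$. The server places *candidates* at unit spacing on the segments $[o,\tilde p_i]$. There are at most $n(r+1)$ of them. By (14) and convexity of the distance, some candidate $q^\star$ is within $W:=2w$ of $x^\star$.

Let $S_0$ be the part of $X$ within $W+1$ of a candidate. Lemma A.2 and (G3) give the first bound in (5).

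**Probes.** For the second bound, assume first that $r\ge44W$, and put $\rho=9W$. Discard the candidates outside $\mathbb B(o,\frac34r+W)$. For a point $p$ in this ball, let

$$h_\nu=f+\tfrac\nu2d(\cdot,p)^2.$$

On $\mathbb B(p,\rho+\frac12)\subset X$, this function is $(\mu+\nu)$-strongly convex with condition number at most $\kappa+\rho+2$.

A *probe from $p$* starts with $x=p$ and $\nu=2Lr/c_0$, and repeats the following steps.

1. Use Lemma A.5 to replace $x$ by a point with $\|\operatorname{grad}h_\nu(x)\|\le c_0(\mu+\nu)/4$.
2. If $d(x,p)>\rho$, *exit* with $x$. Otherwise, if $\nu=0$, *finish*.
3. Replace $\nu$ by $\max\{0,\nu-c_0(\mu+\nu)/(4\rho)\}$.

The hypothesis $\|\operatorname{grad}h_\nu(x)\|\le c_0(\mu+\nu)$ of Lemma A.5 holds at the start and after each step 3. A probe has $O(\rho\log(\kappa r))$ repetitions, so it takes $O_a(\sqrt\kappa\log^3(\kappa r))$ rounds. If it finishes, Lemma A.5 reaches accuracy $\varepsilon$ in another $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ rounds.

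Suppose instead that it exits with $x$. The minimizer $z$ of $h_\nu$ is within distance $1$ of $x$, and $\operatorname{grad}f(z)=\nu\log_zp$. By convexity, either $z=x^\star$ or $\angle_z(p,x^\star)\ge\pi/2$. In both cases $(p|x^\star)_z\le1/(2a)$. Therefore

$$d(q^\star,p)-d(q^\star,x)\ge d(p,x)-2W-2-1/a\ge\tfrac23d(p,x).\tag{15}$$

**Search.** The server chooses $p$ to minimize the sum of distances to the remaining candidates. By (G4), $p$ can be taken in $\mathbb B(o,\frac34r+W)$. After an exit, the server keeps only the candidates $q$ with $d(q,p)-d(q,x)\ge\frac23d(p,x)$.

If a fraction $\varphi$ is kept, the minimality of $p$ gives $\frac23\varphi-(1-\varphi)\le0$, so $\varphi\le\frac35$. By (15), $q^\star$ is always kept. Hence one of the first $O(\log(nr))$ probes finishes, which gives the second bound in (5).

If $r<44W$, run one probe from $p=o$ with $\rho=r$. The minimizer of each $h_\nu$ is no farther from $o$ than $x^\star$ is. So the balls used by Lemma A.5 stay inside $X$, and the probe finishes within the same bound. ∎
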